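# Sharp Dimension-Free Generalization Bounds for Selective State-Space Models

Claude

*Autonomous unpublished manuscript*

## Abstract

Selective state-space models (SSMs), the sequence layer of Mamba, discretize a linear system with a step size computed from the input. The norm-based generalization bound of Honarpisheh, Bozdag, Camps and Sznaier for this layer grows with the dimension, is exponential in the norm of the step-size weights, and exceeds their lower bound by a factor of the sequence length $T$. We prove a bound that is dimension-free and, for stable and marginally stable models, polynomial in all norms. We also prove matching lower bounds. At marginal stability, where the capacity was known to lie between $T$ and $T^2$, the optimal dimension-free order is $T^{3/2}$. It falls to $T$ for real diagonal state matrices and rises to $T^2$ if the $\ell_1$ constraint on the step-size weights is dropped. With stability margin $\alpha$, the corresponding orders are $\alpha^{-3/2}$, $\alpha^{-1}$ and $\alpha^{-2}$. For unstable models we remove the factor $T$ entirely.

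## 1 Introduction

State-space models process a sequence through a linear recurrence, at a cost linear in its length. When the recurrence is linear time-invariant (LTI), generalization can be controlled through the impulse response, as in Rácz et al. [3] and Liu and Li [4]. The selective SSMs of Mamba [2] have no fixed impulse response, because a learned *gate* chooses the step size of every token.

Honarpisheh et al. [1] bounded the generalization gap of a selective SSM by covering its parameters one at a time. Their result identifies stability as the condition for length independence, and it leaves three questions. First, the bound contains the square root of the total state dimension. Second, it measures forgetting by the smallest possible step, which is exponentially small in the norm of the gate. Third, without strict stability their upper and lower bounds differ by a factor $T$, a gap they point out. Later work treats filtering by parameter counting [5], signature features of fractional Brownian inputs [6], and the sensitivity of a single cell [7]. To our knowledge, Theorem 3.3 of [1] remains the best norm-based bound for this class.

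We answer the three questions by writing the model as a continuous-time kernel read at times chosen by the gate. The output is linear in the kernel, so the state matrix need not be covered. The gate is handled by smoothing with Laplace noise at a sequence of scales. Our contributions are the following.

- **Upper bound.** Theorem 3.1 has no explicit dependence on the dimensions and no logarithm of the sample size. For stable and marginally stable models it does not involve the smallest step.
- **Lower bound.** Theorem 4.1 shows that the order in $T$ is optimal among dimension-free bounds in every stability regime. For long sequences and small stability margins, the bound is optimal up to an absolute constant.
- **Analysis.** The results give the statistical cost of oscillation. Complex eigenvalues leave the order unchanged when the step is fixed, and raise it polynomially when the gate is learned.

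## 2 Preliminaries

### 2.1 Notation

There are $d$ channels, $N$ states per channel and $m$ samples. For matrices, $\|\cdot\|_2$ is the operator norm and $\|\cdot\|_F$ is the Frobenius norm. A norm without a subscript is Euclidean or Hilbertian. We write $\operatorname{sp}(x)=\ln(1+e^x)$. The letter $C$ denotes positive absolute constants, which may change between occurrences.

### 2.2 State-Space Models

We use the model of [1]. Let $\mathbf A_c=\operatorname{diag}(\mathbf A^{(1)},\dots,\mathbf A^{(d)})$ with real $N\times N$ blocks. Let $\mathbf W_B,\mathbf W_C\in\mathbb R^{N\times d}$, $q,w\in\mathbb R^d$ and $p\in\mathbb R$. Starting from $x[0]=0$,

$$
\begin{aligned}
x[t+1]&=e^{\Delta[t]\mathbf A_c}x[t]+\Delta[t]\,(\mathbf I_d\otimes \mathbf W_Bu[t])\,u[t],\qquad \Delta[t]=\operatorname{sp}(p+q^\top u[t]),\\
f(u)&=w^\top(\mathbf I_d\otimes u[T]^\top \mathbf W_C^\top)\,x[T].
\end{aligned}\tag{1}
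$$

The pair $(p,q)$ is the gate.

## 3 Generalization Bounds for Selective SSMs

For inputs $S=\{u_{(i)}\}_{i=1}^m$ and independent uniform signs $\sigma_i$, the Rademacher complexity of a class $\mathcal F$ is

$$
\operatorname{Rad}(\mathcal F,S)=\frac1m\,\mathbb E_\sigma\sup_{f\in\mathcal F}\sum_{i=1}^m\sigma_if(u_{(i)}).
$$

We seek a *capacity* $\mathcal C$ such that $\operatorname{Rad}(\mathcal F,S)\le\mathcal C/\sqrt m$ for all $m$ and $S$.

### 3.1 Main Result

**Assumption 3.1 (Input).** $\|u[t]\|\le\mathfrak B_u$ for all $t$.

**Assumption 3.2 (Parameters).** $\|\mathbf W_B\|_F\le\mathfrak B_B$, $\|\mathbf W_C\|_2\le\mathfrak B_C$, $\|w\|\le\mathfrak B_w$, $p\in[p_-,p_+]$, $\|q\|\le\mathfrak B_q$ and $\|q\|_1\le\mathfrak M_q$, where $\mathfrak B_q\le\mathfrak M_q\le\infty$.

**Assumption 3.3 (Loss).** The loss $l$ takes values in $[0,\mathfrak c_l]$ and is $\mathfrak l_l$-Lipschitz in the prediction.

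**Assumption 3.4 (State matrix).** For given $K\ge1$ and $s\in\mathbb R$, we have $\|e^{\tau\mathbf A_c}\|_2\le Ke^{s\tau}$ for all $\tau\ge0$. For a given $\Omega\ge0$, one of the following holds:

- (a) $\|\mathbf A_c\|_2\le\Omega$;
- (b) $\mathbf A_c$ is normal and its eigenvalues satisfy $|\Im\lambda|\le\Omega$.

These assumptions cover the class of [1]. That paper also bounds the entrywise $\ell_1$ norms of $\mathbf W_B,\mathbf W_C,w,q$, and states its theorem with these bounds equal to $\mathfrak B_B,\mathfrak B_C,\mathfrak B_w,\mathfrak B_q$. This implies Assumption 3.2. It also assumes (a), along with a bound on $\|\mathbf A_c\|_{2,1}$ that we do not need.

The constant $K$ is the transient that [1] absorbs into its $\tilde{\mathcal O}$ notation when applying Gelfand's formula. If (a) holds and the spectral abscissa is at most $s_{\mathbf A}$, the Schur form gives $\|e^{\tau\mathbf A_c}\|_2\le e^{s_{\mathbf A}\tau}\sum_{n<N}(2\Omega\tau)^n/n!$ [8]. So every $s>s_{\mathbf A}$ is allowed, with $K=\max\{1,2\Omega/(s-s_{\mathbf A})\}^{N-1}$. For normal matrices one can take $s=s_{\mathbf A}$ and $K=1$.

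Let $\mathcal F$ be the class of all models (1) satisfying Assumptions 3.2 and 3.4. Put

$$
\mathfrak B=K\mathfrak B_w\mathfrak B_B\mathfrak B_C\mathfrak B_u^3,\quad Q=\mathfrak B_q\mathfrak B_u,\quad Q_1=\mathfrak M_q\mathfrak B_u,\quad P=p_+-p_-,\quad M=\operatorname{sp}(p_++Q).
$$

Thus $M$ is the largest possible step.

**Theorem 3.1.** *Under Assumptions 3.1–3.4, $\operatorname{Rad}(\mathcal F,S)\le\mathcal C/\sqrt m$ for all $N,d,T,m$ and $S$, with $\mathcal C$ as follows.*

*(i) If $s\le0$, let $H=\min\{TM,1/|s|\}$ and $\kappa=1+\Omega H$. Then*

$$
\mathcal C=C\,\mathfrak B\,(M+H)\sqrt D,\qquad D=1+\min\{\kappa Q_1,\ \kappa^2Q^2\}+\ln(1+\kappa P).\tag{2}
$$

*(ii) If $s>0$, let $\rho=e^{sM}$. Then, with $C'$ depending only on $s,\Omega,p_\pm$ and $Q$,*

$$
\mathcal C=C'\,\mathfrak B\,M\,\frac{\rho^T-1}{\rho-1}.\tag{3}
$$

*Consequently, with probability at least $1-\delta$ over $m$ i.i.d. examples, every $f\in\mathcal F$ satisfies*

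$$
\Big|\mathbb E\,l(f(u),z)-\frac1m\sum_{i=1}^m l(f(u_{(i)}),z_{(i)})\Big|\le\frac{2\,\mathfrak l_l\,\mathcal C}{\sqrt m}+\mathfrak c_l\sqrt{\frac{\ln(2/\delta)}{2m}}.\tag{4}
$$

In (2), $H$ is the memory horizon in continuous time, and $\mathfrak B(M+H)$ bounds the output up to a constant. The number $\kappa$ measures how far the state can rotate within the horizon, and $D$ acts as the effective dimension of the gate. The proofs are in Appendices C and D.

*Proof sketch.* The output is $\mathfrak B\sum_t\Delta_t\langle k(\tau_t),X_t\rangle$, where $\tau_t$ is the continuous time elapsed since token $t$. The kernel $k$ contains every parameter except the gate. This is a Riemann sum, so its size does not depend on how small the steps are.

For (i), add Laplace noise of scale $2^{-j}/\kappa$ to the gate, for $j=0,1,\dots$ The noise changes $\ln\Delta_t$ and $\ln\tau_t$ by amounts of that order, uniformly in $t$ and $d$. Consecutive smoothings of the model differ only at second order, by $O(4^{-j})$ times the output bound. The noisy gate has relative entropy $O(4^jD)$ with respect to a fixed prior. A PAC-Bayes inequality therefore charges level $j$ a factor $2^{-j}\sqrt D$, which is summable. The supremum over kernels is handled in a Hilbert space and contributes additively.

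For (ii), a term is large only when nearly all steps are nearly maximal. This forces the tokens to cluster, and the model then depends on the gate through features whose complexity does not grow with $T$. ∎

The theorem takes a simpler form for the state matrices used in Mamba.

**Proposition 3.2.** *If $\mathbf A_c$ is real diagonal with entries at most $s\le0$, then (4) holds with $K=1$ and*

$$
\mathcal C=C\,\mathfrak B\,\big(M+\min\{TM,1/|s|\}\big)\sqrt{1+\min\{Q_1,Q^2\}+\ln(1+P)}.
$$

*If $\|w\|_1\le\mathfrak B_w$, this bound and Theorem 3.1 remain valid when each channel has its own gate.*

*Proof.* Use (b) with $\Omega=0$. A model with one gate per channel and $\|w\|_1\le\mathfrak B_w$ is a convex combination of members of $\mathcal F$ with $w=\pm\mathfrak B_we_j$. Convex hulls preserve Rademacher complexity. ∎

## 4 Analysis

With $s$ in the role of its $s_{\mathbf A}+\eta$, the capacity in [1, Theorem 3.3] is

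$$
\tilde{\mathcal O}\big(\mathfrak B\,M\,\Omega\,S_2\,(M\sqrt{Nd}+Q)\big),\qquad S_2=\sum_{t<T}t\rho_{\mathbf A}^t,\qquad \rho_{\mathbf A}=e^{s\operatorname{sp}(p-Q)}.
$$

Its bound on the gap has a further factor logarithmic in $m$. Table 1 compares the results.

| Regime | Upper bound in [1] | Lower bound in [1] | Here, $\mathfrak M_q<\infty$ as in [1] | Here, $\mathfrak M_q=\infty$ | Here, real diagonal |
|---|---|---|---|---|---|
| $s=-\alpha<0$, uniformly in $T$ | $\alpha^{-2}\sqrt{Nd}$ | none | $\Theta(\alpha^{-3/2})$ | $\Theta(\alpha^{-2})$ | $\Theta(\alpha^{-1})$ |
| $s=0$ | $T^2\sqrt{Nd}$ | $T$ | $\Theta(T^{3/2})$ | $\Theta(T^2)$ | $\Theta(T)$ |
| $s>0$ | $T\rho^T\sqrt{Nd}$ | $\rho^T$ | $\Theta(\rho^T)$ | $\Theta(\rho^T)$ | $\Theta(\rho^T)$ |

**Table 1.** Capacity as $\alpha\to0$ or $T\to\infty$, with the other bounds fixed, $Q,\Omega>0$ and $0\in[p_-,p_+]$. The last three columns give the worst case over dimensions. The $T^2$ entry for [1] is its limit $\rho_{\mathbf A}\to1$.

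**Gate norm.** For $s=-\alpha$, long sequences and large $Q$, the factor $S_2$ is of order $e^{2(Q-p)}/\alpha^2$. The last row of the IMDb training log in [1] has $\|q\|=3.33$ and $\max_t\|u[t]\|=5.82$. This gives $Q\approx19$ and $e^{2Q}\approx7\cdot10^{16}$. The bound (2) is polynomial in $Q$. For a fixed margin and finite $\mathfrak M_q$, it grows as $\mathfrak B_u^{9/2}$ in the input magnitude, and Theorem 4.1 shows that this exponent is optimal.

**Oscillation and selectivity.** If the step is fixed, so that $Q=P=0$, then $D=1$ for every $\Omega$. In particular, linear attention has capacity $C\mathfrak BT$, which is [1, Proposition 3.4] without logarithms. If the state matrix is real diagonal, $D$ does not depend on the horizon. The effective dimension grows polynomially with the horizon only when rotation and a learned gate are both present. A change of order $1/\kappa$ in one gate weight can then reverse the sign of the output.

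**Remark 4.1 (The unstable base).** For $s>0$, growth is governed by the largest step, whereas $\rho_{\mathbf A}$ in [1] is printed with the smallest. Theorem 4.1(ii) shows that $\rho=e^{sM}$ is the correct base. Table 1 reads the bound of [1] with this correction.

### 4.1 A Lower Bound on the Rademacher Complexity

**Theorem 4.1.** *Let $K=1$.*

*(i) Suppose $-1\le s\le0$, $T\ge2$ and $0\in[p_-,p_+]$. Put*

$$
H_0=\min\{T,1/|s|\},\qquad\kappa_0=1+\Omega H_0,\qquad D_0=1+\min\{\kappa_0Q_1,\kappa_0^2Q^2\}.
$$

*For $N\ge2$, $d\ge D_0+2$ and every $m$, there is an input distribution satisfying Assumption 3.1 for which*

$$
\mathbb E_S\operatorname{Rad}(\mathcal F,S)\ge\frac1C\,\mathfrak B\,(Q+H_0)\min\Big\{1,\sqrt{D_0/m}\Big\}.\tag{5}
$$

*For suitable labels and a $1$-Lipschitz loss bounded by $C\mathfrak B(Q+H_0)$, the expected supremum of the generalization gap obeys the same lower bound.*

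*(ii) If $s>0$, then for all $N,d,T,m$ some sample satisfies*

$$
\operatorname{Rad}(\mathcal F,S)\ge\frac{\mathfrak BM}{\sqrt{2m}}\cdot\frac{\rho^T-1}{\rho-1}.
$$

The proof is in Appendix E. Part (ii) is the argument of [1, Theorem 4.1] with the gate aligned to the input. Part (i) uses the gate to shatter a set of order $D_0$ sequences.

To compare (5) with (2), suppose also that $T\ge1/|s|$ and $|p_\pm|\le Q$. Then $H\le H_0$, $M\le1+2Q$ and $\ln(1+\kappa P)\le2\kappa_0Q\le2D_0$. Hence, for $m\ge D_0$, **the two bounds agree up to an absolute constant**, jointly in all the parameters. For arbitrary $T$ we have $H\le\max\{1,M\}H_0$, which gives the remaining orders in Table 1.

## 5 Conclusion and Future Work

We determined the order of the dimension-free capacity of a selective SSM in the stable, marginally stable and unstable regimes. The factor $T$ between the bounds of [1] has two explanations. In the unstable regime the upper bound was loose by that factor. At marginal stability the answer lies strictly between the two bounds, at $T^{3/2}$. It remains open how these exponents combine in a deep stack, where each gate reads the output of earlier layers.

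## 6 Limitations

The results concern one layer and i.i.d. sequences. We report no experiments and do not optimize constants. The lower bound (5) needs about $D_0$ channels, and for fixed small $N$ and $d$ parameter counting can give a better order in $T$. For non-normal matrices, $K$ may itself depend on $N$. When $s>0$ or $T<1/|s|$, we do not claim optimal dependence on $Q$.

## Appendix A. Related Work

**Selective SSMs.** The model, the problem and the unrolled form come from [1]. Tang et al. [5] bound the filtering risk of the same architecture in terms of the number of parameters and a contraction rate set by the smallest step. Xodarev [6] obtains distribution-dependent rates for a signature feature class. Tallec and Ollivier [9] interpret gates as time warps. Humphries and Midgley [7] showed that measuring step perturbations on a logarithmic scale removes the smallest step from the sensitivity of a real scalar cell. Lemma C.2 uses the same scale, for random perturbations that are not uniformly bounded along the sequence.

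**Generalization bounds.** Perturbing a deterministic predictor in order to apply PAC-Bayes is standard [10], and second-order control of the perturbation appears in [11, 12]. Audibert and Bousquet [13] combined PAC-Bayes with chaining. The mixed $\ell_1$ and $\ell_2$ geometry of the product Laplace measure, which produces the minimum in (2), is familiar from Talagrand [14]. Appendix D relies on Maurer's contraction inequality [15].

## Appendix B. Useful Lemmas

All models are continuous in finitely many parameters, so suprema may be taken over countable dense sets.

**Lemma B.1.** *The function $\ell=\ln\operatorname{sp}$ satisfies $0<\ell'\le1$ and $|\ell''|\le1$.*

*Proof.* We have $0<\operatorname{sp}''\le\operatorname{sp}'\le\operatorname{sp}$, where the last inequality is $y/(1+y)\le\ln(1+y)$. Now use $\ell'=\operatorname{sp}'/\operatorname{sp}$ and $\ell''=\operatorname{sp}''/\operatorname{sp}-(\ell')^2$. ∎

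**Lemma B.2.** *For real functions $g_i(k,\vartheta)$, let*

$$
Z(\vartheta)=\sup_k\sum_i\sigma_ig_i(k,\vartheta),\qquad V(\vartheta)=\sum_i\sup_kg_i(k,\vartheta)^2.
$$

*Let $\pi$ be a distribution of $\vartheta$. Let $\nu$ range over a family of distributions with $\operatorname{KL}(\nu\|\pi)\le L$ and $\mathbb E_\nu V\le\bar V$. Then*

$$
\mathbb E_\sigma\sup_\nu\mathbb E_\nu Z\le\sup_\nu\mathbb E_\nu\mathbb E_\sigma Z+\sqrt{2L\bar V}.
$$

*Proof.* For $\lambda>0$ put $W=\lambda(Z-\mathbb E_\sigma Z)-\lambda^2V/2$. Flipping $\sigma_i$ changes $Z$ by at most $2\sup_k|g_i|$. The bounded-differences estimate therefore gives $\mathbb E_\sigma e^W\le1$ for each $\vartheta$. The Donsker–Varadhan inequality gives $\mathbb E_\nu W\le L+\ln\mathbb E_\pi e^W$. By Jensen's inequality, $\mathbb E_\sigma\sup_\nu\mathbb E_\nu W\le L$. Rearrange and minimize $L/\lambda+\lambda\bar V/2$. ∎

**Lemma B.3 (Maurer [15]).** *Let $f_i:\mathcal S\to\mathbb R$ and $\Phi_i:\mathcal S\to\ell_2$ be defined on a countable set, with $|f_i(x)-f_i(x')|\le\|\Phi_i(x)-\Phi_i(x')\|$ for all $x,x'$. Then, with independent signs $\sigma_{in}$,*

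$$
\mathbb E\sup_x\sum_i\sigma_if_i(x)\le\sqrt2\,\mathbb E\sup_x\sum_{i,n}\sigma_{in}\Phi_i(x)_n.
$$

**Lemma B.4.** *If $\operatorname{Rad}(\mathcal F,S)\le\mathcal C/\sqrt m$ for all $S$, then (4) holds.*

*Proof.* By [16, Theorem 3.3], applied to $l$ and to $\mathfrak c_l-l$, each one-sided gap is at most $2\,\mathbb E_S\operatorname{Rad}(l\circ\mathcal F,S)+\mathfrak c_l\sqrt{\ln(2/\delta)/(2m)}$ with probability at least $1-\delta/2$. Scalar contraction gives $\operatorname{Rad}(l\circ\mathcal F,S)\le\mathfrak l_l\operatorname{Rad}(\mathcal F,S)$. ∎

**Normalization.** From now on, index tokens by lag: $v_t=u[T-1-t]/\mathfrak B_u$ for $0\le t<T$. Replace $q$ by $\mathfrak B_uq$. A gate $\theta=(p,q)$ is *admissible* if $p\in[p_-,p_+]$, $\|q\|\le Q$ and $\|q\|_1\le Q_1$. For any $\theta\in\mathbb R^{d+1}$, define

$$
\Delta_t(\theta)=\operatorname{sp}(p+q^\top v_t),\qquad\tau_t(\theta)=\sum_{r<t}\Delta_r(\theta).
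$$

Define also the following elements of $\mathbb R^{d\times d\times d}$:

$$
k(\tau)=\frac{\big(w_j\mathbf W_C^\top e^{\tau\mathbf A^{(j)}}\mathbf W_B\big)_{j\le d}}{K\mathfrak B_w\mathfrak B_B\mathfrak B_C},\qquad X_t=\frac{\big(v_{t,j}\,u[T]\,v_t^\top\big)_{j\le d}}{\mathfrak B_u}.
$$

Unrolling (1) gives

$$
f(u)=\mathfrak B\,F(k,\theta),\qquad F(k,\theta)=\sum_{t<T}\Delta_t(\theta)\,\langle k(\tau_t(\theta)),X_t\rangle.\tag{6}
$$

Since $\|\mathbf W_C^\top\mathbf Y\mathbf W_B\|_F\le\mathfrak B_C\|\mathbf Y\|_2\mathfrak B_B$ for every $\mathbf Y$, we have

$$
\|X_t\|\le1,\qquad\|k^{(n)}(\tau)\|\le\|\mathbf A_c^ne^{\tau\mathbf A_c}\|_2/K.\tag{7}
$$

A subscript $i$ denotes evaluation on the $i$th sample.

## Appendix C. Proof for Theorem 3.1(i): Stable and Marginally Stable Models

We first bound the kernel and describe how noise in the gate moves the times $\tau_t$. We then split $F$ into levels and estimate the quantities in Lemma B.2 at each level. Put

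$$
G=M+H,\qquad\phi(\tau)=(1+\tau/G)^{-2},\qquad\mu_t(\theta)=\Delta_t(\theta)\,\phi(\tau_t(\theta)).
$$

Note that $\phi(\tau e^b)\le e^{2|b|}\phi(\tau)$ for all real $b$.

Fix a smooth function $\chi$ equal to $1$ on $[0,1]$ and to $0$ on $[2,\infty)$. In this appendix, replace $k(\tau)$ by $\chi(\tau/(TM))\,k(\tau)$. This leaves (6) unchanged at admissible gates, where $\tau_t\le TM$.

**Lemma C.1.** *For $n=0,1,2$, $\tau\ge0$ and $b\in\mathbb R$,*

$$
\|\partial_b^n\,k(\tau e^b)\|\le C\kappa^n\phi(\tau)e^{2|b|}.\tag{8}
$$

*At admissible gates,*

$$
\mu_t\le4\int_{\tau_t}^{\tau_{t+1}}\phi(r)\,dr,\qquad\sum_t\mu_t\le4G.\tag{9}
$$

*Proof.* Before the cutoff,

$$
\tau^n\|k^{(n)}(\tau)\|\le C(1+\Omega\tau)^ne^{-|s|\tau/2}.
$$

Under (a) this follows directly from (7). Under (b), each eigenvalue has real part $-a$ with $a\ge|s|$, and $(a\tau+\Omega\tau)^ne^{-a\tau}\le C(1+\Omega\tau)^ne^{-a\tau/2}$. By the product rule, the cutoff preserves the estimate.

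For $\tau\le2TM$ we have $e^{-|s|\tau/2}\le e^{1-\tau/(2H)}$. Also $1+\Omega\tau\le\kappa(1+\tau/H)$. Hence, for all $\tau\ge0$,

$$
\tau^n\|k^{(n)}(\tau)\|\le C\kappa^n(1+\tau/H)^{-2}\le C\kappa^n\phi(\tau).
$$

The chain rule gives (8).

For (9), if $r\in[\tau_t,\tau_{t+1}]$ then $r\le\tau_t+G$, so $\phi(\tau_t)\le4\phi(r)$. Finally, $\int_0^\infty\phi=G$. ∎

Say that a symmetric random vector $\zeta\in\mathbb R^{d+1}$ has *scale* $\epsilon$ if $\mathbb E\exp(\langle\zeta,(1,v)\rangle/\epsilon)\le e$ whenever $\|v\|\le1$.

**Lemma C.2.** *Let $\zeta$ have scale $\epsilon\le1/(40\kappa)$, and let $\vartheta\in\mathbb R^{d+1}$ be arbitrary. Define the log-ratios*

$$
a_t=\ln\frac{\Delta_t(\vartheta+\zeta)}{\Delta_t(\vartheta)},\qquad b_t=\ln\frac{\tau_t(\vartheta+\zeta)}{\tau_t(\vartheta)},
$$

*with $b_0=0$, and put $R_t=|a_t|+|b_t|$. Then*

$$
|\mathbb Ea_t|+|\mathbb Eb_t|\le C\epsilon^2,\qquad\mathbb E\,R_t^ne^{10\kappa R_t}\le C\epsilon^n\quad(n=0,1,2).
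$$

*Proof.* Put $\delta_t=\langle\zeta,(1,v_t)\rangle$. It is centered, and $\mathbb Ee^{|\delta_t|/\epsilon}\le2e$. Lemma B.1 gives $|a_t|\le|\delta_t|$ and $|\mathbb Ea_t|\le\mathbb E\delta_t^2/2\le C\epsilon^2$.

For $t\ge1$ we have $e^{b_t}=\sum_{r<t}\lambda_re^{a_r}$, where the weights $\lambda_r=\Delta_r(\vartheta)/\tau_t(\vartheta)$ are deterministic and sum to one. The function $x\mapsto\max\{x^{1/\epsilon},x^{-1/\epsilon}\}$ is convex on $(0,\infty)$, so

$$
\mathbb Ee^{|b_t|/\epsilon}\le\sum_r\lambda_r\,\mathbb Ee^{|a_r|/\epsilon}\le2e.
$$

By Cauchy–Schwarz, $\mathbb Ee^{R_t/(2\epsilon)}\le2e$. The moment bounds follow because $10\kappa\le1/(4\epsilon)$ and $R^n\le C\epsilon^ne^{R/(4\epsilon)}$.

Finally, Jensen's inequality and $\ln x\le x-1$ give

$$
\sum_r\lambda_ra_r\le b_t\le\sum_r\lambda_r(e^{a_r}-1)\le\sum_r\lambda_r\big(a_r+a_r^2e^{|a_r|}\big).
$$

Taking expectations yields $|\mathbb Eb_t|\le C\epsilon^2$. ∎

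**The levels.** For $j\ge0$ let $\epsilon_j=2^{-j}/(40\kappa)$ and $\zeta_j=\epsilon_j\xi/2$, where $\xi\in\mathbb R^{d+1}$ has independent coordinates of density $e^{-|x|}/2$. For $\lambda^2\le1/2$ we have $\mathbb Ee^{\lambda\xi_1}=(1-\lambda^2)^{-1}\le e^{2\lambda^2}$. Since $\|(1,v)\|^2\le2$, the vector $\zeta_j$ has scale $\epsilon_j$.

For $j\ge1$, obtain $\eta_j$ from an independent copy of $\zeta_{j-1}$ by setting each coordinate to zero independently with probability $1/4$. This does not increase the moment generating function, so $\eta_j$ has scale $\epsilon_{j-1}$. Moreover $\zeta_j+\eta_j$ has the law of $\zeta_{j-1}$, by the following identity of characteristic functions:

$$
\frac1{1+x^2/4}\Big(\frac14+\frac34\cdot\frac1{1+x^2}\Big)=\frac1{1+x^2}.
$$

Define

$$
g^0=F,\qquad g^j(k,\vartheta)=F(k,\vartheta)-\mathbb E\,F(k,\vartheta+\eta_j)\quad(j\ge1).
$$

The sum $\sum_{j\le J}\mathbb Eg^j(k,\theta+\zeta_j)$ telescopes to $\mathbb EF(k,\theta+\zeta_J)$. The function $F(k,\cdot)$ is continuous and grows at most linearly, so dominated convergence gives

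$$
F(k,\theta)=\sum_{j\ge0}\mathbb E\,g^j(k,\theta+\zeta_j).\tag{10}
$$

**Lemma C.3.** *For every input and every admissible $\theta$,*

$$
\mathbb E\sup_kg^j(k,\theta+\zeta_j)^2\le C\,16^{-j}G^2.
$$

*Proof.* We claim that for every $\vartheta\in\mathbb R^{d+1}$,

$$
\sup_k|g^j(k,\vartheta)|\le C\,4^{-j}\sum_t\mu_t(\vartheta).\tag{11}
$$

For $j=0$ this follows from (8). For $j\ge1$, consider

$$
(a,b)\mapsto\Delta_t(\vartheta)\,e^a\,\langle k(\tau_t(\vartheta)e^b),X_t\rangle.
$$

At $(0,0)$ this is term $t$ of $F(k,\vartheta)$. At the log-ratios produced by $\eta_j$, it is term $t$ of $F(k,\vartheta+\eta_j)$. By (8), its partial derivatives of order $n\le2$ are at most $C\kappa^n\mu_t(\vartheta)e^{2(|a|+|b|)}$. Taylor's formula and Lemma C.2 bound the absolute value of the expected difference by

$$
C\mu_t(\vartheta)\Big(\kappa|\mathbb Ea_t|+\kappa|\mathbb Eb_t|+\kappa^2\,\mathbb ER_t^2e^{2R_t}\Big)\le C\mu_t(\vartheta)\,\kappa^2\epsilon_{j-1}^2.
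$$

This proves (11).

Now apply Lemma C.2 at $\theta$ with noise $\zeta_j$. Since $\mu_t(\theta+\zeta_j)\le\mu_t(\theta)e^{2R_t}$, its $L^2$ norm is at most $C\mu_t(\theta)$. Minkowski's inequality and (9) finish the proof. ∎

The next two lemmas control the supremum over kernels near a fixed admissible gate $\theta$. Round each $\tau_{it}(\theta)$ down to a point $c_{it}$ of the grid $\Gamma=\{0\}\cup\{e^{n/\kappa}:n\in\mathbb Z\}$. For $c\in\Gamma$ put

$$
\bar\mu_{ic}=\sum_{t:\,c_{it}=c}\mu_{it}(\theta).
$$

**Lemma C.4.** $\displaystyle\sum_{c\in\Gamma}\Big(\sum_i\bar\mu_{ic}^2\Big)^{1/2}\le CG\sqrt{m(1+\kappa Q)}$.

*Proof.* The left side is a norm of the array $(\bar\mu_{ic})$. A zero-one array with at most one nonzero entry for each $i$, and at most $n$ nonzero columns, has norm at most $\sqrt{mn}$ by Cauchy–Schwarz. We dominate $(\bar\mu_{ic})$ entrywise by a mixture of such arrays with total weight $CG$ and $n\le C(1+\kappa Q)$. By Lemma B.1, all steps lie in $[e^{-Q}\operatorname{sp}(p),\,e^Q\operatorname{sp}(p)]$.

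Suppose $Q\le1$. For fixed $t\ge1$, the numbers $\ln\tau_{it}$ lie in an interval of length $2Q$. So $c_{it}$ takes at most $2+2\kappa Q$ values as $i$ varies, and this also holds for $t=0$. Moreover $\mu_{it}\le e^3\mu_t^\circ$, where $\mu_t^\circ$ is the weight at the admissible gate $(p,0)$ and does not depend on $i$. Hence

$$
\bar\mu_{ic}\le e^3\sum_t\mu_t^\circ\,\mathbf 1[c_{it}=c],
$$

and $\sum_t\mu_t^\circ\le4G$ by (9).

Suppose $Q>1$. For $r\in[\tau_{it},\tau_{i,t+1})$ set $c_i(r)=c_{it}$. By (9),

$$
\bar\mu_{ic}\le4\int_0^\infty\phi(r)\,\mathbf 1[r<\tau_{iT},\ c_i(r)=c]\,dr.
$$

For $t\ge1$ we have $\tau_{i,t+1}\le(1+e^{2Q})\tau_{it}\le e^{3Q}\tau_{it}$. Thus $c_i(r)$ is either $0$ or the rounding of a point of $[e^{-3Q}r,r]$. For fixed $r$ it takes at most $3+3\kappa Q$ values. Since $\int\phi=G$, the claim follows. ∎

**Lemma C.5.** *For admissible $\theta$,*

$$
\mathbb E_{\zeta_j,\sigma}\sup_k\sum_i\sigma_i\,g_i^j(k,\theta+\zeta_j)\le C\,2^{-j}G\sqrt{m(1+\kappa Q)}.
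$$

*Proof.* We first write evaluation of $k$ near a grid point as an inner product. For $c\in\Gamma$ put $h_c(y)=k(ce^{y/\kappa})/\phi(c)$. By (8), $\|h_c^{(n)}(y)\|\le Ce^{2|y|}$ for $n\le2$. Let $\Lambda(y,r)=|y-r|$ when $r$ lies between $0$ and $y$, and $\Lambda(y,r)=0$ otherwise. Define

$$
\Psi(y)=\big(1,\ y,\ r\mapsto e^{3|r|}\Lambda(y,r)\big),\qquad\Theta_c=\big(h_c(0),\ h_c'(0),\ r\mapsto e^{-3|r|}h_c''(r)\big).
$$

Here $\Psi(y)$ lies in $\mathcal H=\mathbb R^2\oplus L^2(\mathbb R)$, and $\Theta_c$ lies in $\mathcal H\otimes\mathbb R^{d\times d\times d}$. Taylor's formula with integral remainder, together with direct integration, gives

$$
\langle h_c(y),X\rangle=\langle\Theta_c,\Psi(y)\otimes X\rangle,\qquad\|\Theta_c\|\le C,\qquad\|\Psi(y)\|+\|\Psi'(y)\|\le Ce^{3|y|}.
$$

Write $\tau_{it}(\theta)=c_{it}e^{y_{it}/\kappa}$ with $y_{it}\in[0,1)$, taking $y_{i0}=0$. Put $Y_{it}(a,b)=e^a\Psi(y_{it}+\kappa b)$. Its norm is at most $Ce^{3\kappa(|a|+|b|)}$, and its first partial derivatives obey the same bound multiplied by $\kappa$. At any gate whose log-ratios relative to $\theta$ are $(a,b)$, term $t$ of $F_i$ equals

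$$
\Delta_{it}(\theta)\,\phi(c_{it})\,\langle\Theta_{c_{it}},Y_{it}(a,b)\otimes X_{it}\rangle.
$$

Let $(a,b)$ be the log-ratios from $\theta$ to $\theta+\zeta_j$. Let $(a',b')$ be those from $\theta+\zeta_j$ to $\theta+\zeta_j+\eta_j$. Put $R=|a|+|b|$ and $R'=|a'|+|b'|$, and set

$$
Y^0_{it}=Y_{it}(a,b),\qquad Y^j_{it}=Y_{it}(a,b)-\mathbb E_{\eta_j}Y_{it}(a+a',b+b')\quad(j\ge1).
$$

For $j\ge1$, the mean value inequality and Lemma C.2, applied conditionally on $\zeta_j$, give

$$
\|Y^j_{it}\|\le Ce^{3\kappa R}\,\mathbb E_{\eta_j}\big[\kappa R'e^{3\kappa R'}\big]\le C\,2^{-j}e^{3\kappa R}.
$$

The final bound also holds for $j=0$. A second use of Lemma C.2 gives $(\mathbb E\|Y^j_{it}\|^2)^{1/2}\le C2^{-j}$.

We now have $g_i^j(k,\theta+\zeta_j)=\sum_c\langle\Theta_c,U_{ic}\rangle$, where

$$
U_{ic}=\sum_{t:\,c_{it}=c}\Delta_{it}(\theta)\,\phi(c)\,Y_{it}^j\otimes X_{it}
$$

does not depend on $k$. Since $\phi(c_{it})\le e^2\phi(\tau_{it}(\theta))$, Minkowski's inequality gives $(\mathbb E\|U_{ic}\|^2)^{1/2}\le C2^{-j}\bar\mu_{ic}$. The quantity in the lemma is therefore at most

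$$
C\sum_c\mathbb E\Big\|\sum_i\sigma_iU_{ic}\Big\|\le C\sum_c\Big(\sum_i\mathbb E\|U_{ic}\|^2\Big)^{1/2}\le C\,2^{-j}\sum_c\Big(\sum_i\bar\mu_{ic}^2\Big)^{1/2}.
$$

Apply Lemma C.4. ∎

**Proof of Theorem 3.1(i).** Let $\nu_{\theta,j}$ be the law of $\theta+\zeta_j$. Let $\pi_j$ be the uniform mixture of the laws $\nu_{(p_0,0),j}$, where $p_0$ ranges over $(p_-+\mathbb Z/\kappa)\cap[p_-,p_+]$. This grid has at most $1+\kappa P$ points, and every admissible $p$ is within $1/\kappa$ of one of them.

Shifting a standard Laplace variable by $x$ costs relative entropy $e^{-|x|}-1+|x|\le\min\{|x|,x^2\}$. The coordinates of $\zeta_j$ are standard Laplace variables divided by $80\cdot2^j\kappa$. Comparing with the nearest mixture component gives, for admissible $\theta$,

$$
\operatorname{KL}(\nu_{\theta,j}\|\pi_j)\le\ln(1+\kappa P)+80\cdot2^j+\min\big\{80\cdot2^j\kappa Q_1,\ (80\cdot2^j\kappa Q)^2\big\}\le C\,4^jD.
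$$

Let $Z_j(\vartheta)=\sup_k\sum_i\sigma_ig_i^j(k,\vartheta)$. By (6) and (10), followed by Lemmas B.2, C.3 and C.5,

$$
\begin{aligned}
\frac{m\operatorname{Rad}(\mathcal F,S)}{\mathfrak B}&\le\sum_{j\ge0}\mathbb E_\sigma\sup_\theta\mathbb E_{\nu_{\theta,j}}Z_j\\
&\le C\sum_{j\ge0}\Big(2^{-j}G\sqrt{m(1+\kappa Q)}+\sqrt{4^jD\cdot m\,16^{-j}G^2}\Big).
\end{aligned}
$$

Since $Q\le Q_1$, we have $\kappa Q\le1+\min\{\kappa Q_1,\kappa^2Q^2\}\le D$. The sum is thus at most $CG\sqrt{mD}$, which proves (2). Lemma B.4 gives (4). ∎

## Appendix D. Proof for Theorem 3.1(ii): Unstable Models

Here $k$ has no cutoff, all gates are admissible, and $C'$ depends only on $s,\Omega,p_\pm,Q$. It suffices to show that, for each lag $t$, the functions $\rho^{-t}\Delta_t\langle k(\tau_t),X_t\rangle$ have Rademacher complexity at most $C'/\sqrt m$.

Fix $t\ge1$ and an input. Put $\bar v=t^{-1}\sum_{r<t}v_r$. Let $\mathbf V$ have rows $(v_r-\bar v)^\top$ for $r<t$, and let $\hat{\mathbf V}=\mathbf V/\|\mathbf V\|_F$, with the convention $0/0=0$. Define

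$$
x_r=p_++Q-p-q^\top v_r\in[0,P+2Q],\qquad y=\sum_{r<t}x_r,\qquad\gamma=e^{-s(tM-\tau_t)/2}.
$$

Finally, put $c_0=\operatorname{sp}'(p_--Q)$ and $\beta=sc_0/2$.

**Lemma D.1.** *For two admissible gates, the second marked by tildes,*

$$
|\gamma-\tilde\gamma|\le C'\big(|e^{-\beta y}-e^{-\beta\tilde y}|+\|\hat{\mathbf V}(q-\tilde q)\|\big).
$$

*Proof.* Let $\psi(x)=M-\operatorname{sp}(p_++Q-x)$. On $[0,P+2Q]$ we have $\psi(0)=0$, $c_0\le\psi'\le1$ and $|\psi''|\le1$. Since $tM-\tau_t=\sum_r\psi(x_r)$, it follows that $\gamma\le e^{-\beta y}$. Also,

$$
y\ge tQ(1-\|\bar v\|)\ge\tfrac12tQ(1-\|\bar v\|^2)\ge\tfrac12Q\|\mathbf V\|_F^2.\tag{12}
$$

The segment between the two gates is admissible. Let a dot denote the derivative along it. Then $\dot x_r=\dot y/t-(\mathbf V\dot q)_r$, and the entries of $\mathbf V\dot q$ sum to zero. Hence

$$
|\dot\tau_t|\le|\dot y|+\Big|\sum_r\big(\psi'(x_r)-\psi'(0)\big)(\mathbf V\dot q)_r\Big|\le|\dot y|+y\|\mathbf V\dot q\|.
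$$

If $Q=0$, the last term vanishes. Otherwise (12) bounds it by $\sqrt{2/Q}\,y^{3/2}\|\hat{\mathbf V}\dot q\|$. Since $y^{3/2}e^{-\beta y}\le C'$, we obtain

$$
|\dot\gamma|\le\tfrac s2e^{-\beta y}|\dot y|+C'\|\hat{\mathbf V}\dot q\|.
$$

Along the segment, $y$ is affine and $\dot q$ is constant. Integration proves the lemma. ∎

**Proof of Theorem 3.1(ii).** Let $\tau_*=\operatorname{sp}(p_--Q)/2$. For $\tau\ge\tau_*$ and $n\le2$, (7) gives $\|k^{(n)}(\tau)\|\le C'e^{s\tau}$. Under (a) this is immediate. Under (b) it follows from $\sup_{a\ge0}(a+s+\Omega)^ne^{-a\tau_*}\le C'$.

Define

$$
h(x)=\rho^{-t}\,k\big(tM+\tfrac2s\ln x\big),\qquad x\in J=[e^{-s(tM-\tau_*)/2},\,1].
$$

Then $\gamma\in J$ and $\rho^{-t}k(\tau_t)=h(\gamma)$. Under this substitution $\rho^{-t}e^{s\tau}=x^2$, so $h$, $h'$ and $h''$ are bounded by $C'$ on $J$.

Let $h_n$, $n\ge0$, be the coefficients of $h'$ in the orthonormal cosine basis of $L^2(J)$, and put $h_{-1}=h(1)$. Integration by parts, Bessel's inequality and $|J|\le1$ give

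$$
\sum_{n\ge-1}(n+2)^2\|h_n\|^2\le C'.\tag{13}
$$

For two kernels, integrating from $1$ and applying Parseval's identity gives

$$
\sup_{x\in J}\,\langle h(x)-\tilde h(x),X_t\rangle^2\le2\sum_{n\ge-1}\langle h_n-\tilde h_n,X_t\rangle^2.
$$

Combine this with Lemma D.1, the bound $\Delta_t\le M$, and the fact that $\operatorname{sp}$ is $1$-Lipschitz. Between any two models, the change in $\Delta_t\langle h(\gamma),X_t\rangle$ is at most $C'$ times the norm of the change in

$$
\Phi=\Big(p+q^\top v_t,\ \ e^{-\beta y},\ \ \hat{\mathbf V}q,\ \ (\langle h_n,X_t\rangle)_{n\ge-1}\Big)\in\ell_2.
$$

Apply Lemma B.3 and bound the four blocks separately.

1. The first contributes at most $(\max|p_\pm|+Q)\sqrt m$.
2. Let $\varphi$ be a feature map of the positive semidefinite kernel $\exp(\beta tQ(v^\top v'-1))$ on the unit ball, so that $\|\varphi\|\le1$. Then $e^{-\beta y}=\langle e^{-\beta t(p_+-p)}\varphi(q/Q),\varphi(\bar v)\rangle$. The second block therefore contributes at most $\mathbb E\|\sum_i\sigma_i\varphi(\bar v_i)\|\le\sqrt m$.
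3. The third contributes at most $Q(\sum_i\|\hat{\mathbf V}_i\|_F^2)^{1/2}\le Q\sqrt m$.
4. By (13) and Cauchy–Schwarz, the fourth contributes at most $C'\big(\sum_n(n+2)^{-2}\sum_i\|X_{it}\|^2\big)^{1/2}\le C'\sqrt m$.

For $t=0$, the same argument applies with $\Phi=(p+q^\top v_0,\langle k(0),X_0\rangle)$. Multiplying by $\mathfrak B\rho^t$ and summing over $t<T$ gives (3), after absorbing $1/M$ into $C'$. Lemma B.4 gives (4). ∎

## Appendix E. Proof for Theorem 4.1: Lower Bound on the Rademacher Complexity

By the normalization in Appendix B, we may take $\mathfrak B_u=\mathfrak B_w=\mathfrak B_B=\mathfrak B_C=1$.

**Proof of (i).** Let $L=\min\{\lfloor T/2\rfloor,\lfloor1/|s|\rfloor\}$, so that $H_0/3\le L\le H_0$. Set $\omega=\Omega/2$ if $\Omega L\ge2$, and $\omega=0$ otherwise. Let

$$
n=\min\{m,\lfloor10^{-4}(D_0-1)\rfloor\},
$$

and assume first that $n\ge1$.

*The models.* Take $w=e_{n+2}$. On the first two states of channel $n+2$, let the state matrix be

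$$
\begin{pmatrix}-1/L&-\omega\\ \omega&-1/L\end{pmatrix},
$$

and let it be $s\mathbf I$ on all other states. This satisfies Assumption 3.4(b) with $K=1$, since $-1/L\le s$. Let $\mathbf W_B$ and $\mathbf W_C$ each have a single nonzero entry, equal to $1$, in column $n+1$. For $\mathbf W_B$ it is in row $1$. For $\mathbf W_C$ it is in row $1$ or row $2$. The resulting scalar response is $e^{-\tau/L}\operatorname{cs}(\omega\tau)$, where $\operatorname{cs}$ is $\cos$ or $\sin$, at our choice.

Define $\gamma>0$ by

$$
L(\operatorname{sp}(\gamma)-\ln2)=\begin{cases}\pi/\omega,&\omega>0,\\ L,&\omega=0.\end{cases}
$$

We have $\operatorname{sp}'\ge1/2$ on $[0,\infty)$. In the first case, $\gamma\le4\pi/(\Omega L)$ and $\kappa_0\le\frac72\Omega L$. In the second, $\gamma\le2$ and $\kappa_0\le7$. Thus $\gamma\le44/\kappa_0$ in both cases. For $I\subseteq\{1,\dots,n\}$ take

$$
p=0,\qquad q=\frac Q2e_{n+1}+\gamma\sum_{i\in I}e_i.
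$$

The choice of $n$ gives $n\gamma\le Q_1/2$ and $\sqrt n\,\gamma\le Q/2$, so these gates are admissible.

*The inputs.* For $i\le n$, the sequence $u^i$ has $u[T]=e_{n+1}$ and

$$
v_t=e_i,\qquad v_{L+t}=\frac{e_{n+1}+\varsigma_te_{n+2}}{\sqrt2}\qquad(0\le t<L).
$$

All remaining tokens are zero, and the signs $\varsigma_t$ are chosen below. The first $L$ lags write nothing to the state and only advance time. The next $L$ have step $\Delta_*=\operatorname{sp}(Q/\sqrt8)\ge\max\{\ln2,Q/3\}$.

*The outputs.* If $i\notin I$, the output on $u^i$ is

$$
F_0=\frac{\Delta_*}4\sum_{t<L}e^{-t\Delta_*/L}\,\varsigma_t\operatorname{cs}\big(\omega(L\ln2+t\Delta_*)\big).
$$

Choose $\varsigma_t$ to make every term nonnegative. Since $|\cos|+|\sin|\ge1$, one choice of $\operatorname{cs}$ gives

$$
F_0\ge\frac{\Delta_*}8\sum_{t<L}e^{-t\Delta_*/L}\ge\frac18\max\big\{\Delta_*,\,L(1-e^{-\Delta_*})\big\}\ge\frac{Q+H_0}C.
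$$

Also $F_0\le\Delta_*+L\le C(Q+H_0)$.

If $i\in I$, every relevant time is shifted by $\pi/\omega$ or by $L$. The output is then $F_1=-e^{-\pi/(\omega L)}F_0$ or $F_1=F_0/e$. In both cases $|F_1|\le F_0$ and $F_0-F_1\ge F_0/2$. So the class realizes every pattern in $\{F_0,F_1\}^n$ on $u^1,\dots,u^n$.

If the formula for $n$ gives zero, take $n=1$ and $I=\emptyset$, and obtain $F_1=-F_0$ by changing the sign of $w$. In all cases, $\min\{m,D_0\}/C\le n\le\min\{m,D_0\}$.

*The complexity.* Draw inputs uniformly from $u^1,\dots,u^n$, and put $\Sigma_i=\sum_{r\le m}\sigma_r\mathbf 1[u_{(r)}=u^i]$. Then $\mathbb E\Sigma_i^2=m/n\ge1$ and $\mathbb E\Sigma_i^4\le4(m/n)^2$. Hölder's inequality gives $\mathbb E|\Sigma_i|\ge\frac12\sqrt{m/n}$. Therefore

$$
\mathbb E_S\operatorname{Rad}(\mathcal F,S)\ge\frac1m\sum_{i\le n}\mathbb E\max\{F_0\Sigma_i,F_1\Sigma_i\}=\frac{F_0-F_1}{2m}\sum_{i\le n}\mathbb E|\Sigma_i|\ge\frac{F_0}8\sqrt{\frac nm}.
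$$

This proves (5).

For the generalization gap, let the label $z$ be an independent uniform sign. Take $l(y,z)=F_0-z\operatorname{clip}(y)$, where $\operatorname{clip}$ projects onto $[-F_0,F_0]$. Every model has population loss $F_0$. The gap of each constructed model is $m^{-1}\sum_rz_{(r)}f(u_{(r)})$, so the same calculation applies. ∎

**Remark E.1.** For $\Omega=0$ the constructed state matrix is real diagonal. For $\Omega H_0\ge6$ it also satisfies (a), because $|s|\le1/L\le\Omega/2$. In that case, with $N=2$ and $d=n+2$,

$$
\|\mathbf A_c\|_{2,1}\le2\Omega+2(n+1)|s|\le C\,\Omega\,(1+Q_1),
$$

uniformly in $T$ and $s$. Each of $\mathbf W_B,\mathbf W_C,w$ has one nonzero entry. The exponent $3/2$ in Table 1 is therefore attained with all the norm bounds of [1] held fixed.

**Proof of (ii).** Take $\mathbf A_c=s\mathbf I$, $p=p_+$, $q=Qe_1$, $\mathbf W_B=\mathbf W_C=e_1e_1^\top$ and $w=\pm e_1$. Let every token of every sample equal $e_1$. All steps equal $M$, and the output is $\pm M\sum_{t<T}\rho^t$. Khintchine's inequality $\mathbb E|\sum_i\sigma_i|\ge\sqrt{m/2}$ gives the claim. ∎
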